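# On Data-Independent Penalties, Bayesian Networks, and the Limits of Refining the Fisher Information Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much can be gained by adding lower-order terms to the Fisher information approximation (FIA). We prove a lower bound for every criterion that subtracts from the maximized log-likelihood a penalty depending only on the model and the sample size. We consider two nested binary Bayesian networks with $d\to\infty$ parameters, drawn independently from $\mathrm{Beta}(\frac12,\frac12)$. In our first example, the networks differ by one edge into a node whose parents are roots. The sample size needed to identify the true network is $d^{\alpha+o(1)}$, with $\alpha\approx0.23$ for the Bayes factor and factorized NML, $\alpha\approx0.56$ for the best penalty, $\alpha\approx0.89$ for exact NML, and $\alpha=1$ for FIA and BIC. Between the first and third thresholds, exact NML overfits with probability tending to one. In our second example, a constant number of observations suffices for the Bayes factor and factorized NML, while every penalty stays close to a coin toss up to $d^{0.55}$ observations. With another Beta prior on the roots, this exponent can be brought arbitrarily close to one.

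**Keywords** Model Selection, Bayesian Networks, Fisher Information Approximation, NML, Lower Bounds.

## §1 Introduction

Zou and Roos [19] compared model selection criteria on nested Bayesian networks, using the Bayes factor with the true prior as a yardstick. They found that FIA, which adds the logarithm of the Fisher information integral to the BIC penalty, breaks down when the sample size $n$ is below the number of parameters. They traced the failure to the omitted $o(1)$ term and proposed working it out. They also concluded that the normalized maximum likelihood (NML) criterion, which FIA approximates, remains reliable for small samples, although their simulations used only a factorized variant.

In this paper we determine how far such refinements can go. BIC, FIA, higher-order expansions [4], exact NML and quotient NML [16] all use a penalty that does not depend on the observed data. We prove a lower bound for all such penalties at once. For a pair of networks that differ by one edge, the bound is sharp in the exponent, and we also locate the threshold of exact NML (Table 1). We then construct networks for which the gap to the Bayes factor is larger than any polynomial.

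**Table 1** Thresholds $n=d^{\alpha+o(1)}$ for the networks of Sec. 4, when all parameters are drawn from $\mathrm{Beta}(\frac12,\frac12)$.

| Criterion | $\alpha$ | Behavior just below the threshold |
|---|---|---|
| Bayes factor, factorized NML | $\log_2(4-2\sqrt2)\approx0.228$ | no rule beats a coin toss |
| Best data-independent penalty | $2-\log_2e\approx0.557$ | no penalty beats a coin toss |
| Exact NML | $\approx0.89$ | selects the larger network |
| FIA | $1$ | selects the larger network |
| BIC | $1$ | selects the smaller network |

The failure of FIA for small samples was reported by Navarro [13], and Heck *et al.* [5] gave a sample size below which it misorders nested models. Proposition 2.1 of [19] bounds the distance between FIA and NML from below. These results concern the approximation error, whereas ours apply even when that error is zero.

The idea of a lower bound against all penalties is due to Kearns *et al.* [7], in classification. Csiszár and Shields [2] showed that the unrestricted NML estimator of Markov order is inconsistent for the uniform source, where the Krichevsky–Trofimov estimator fails too. For large alphabets, Kelly *et al.* [8] showed that the generalized likelihood ratio test can fail in classification. Kim *et al.* [9] showed that the $G$-test of conditional independence with its classical critical value is suboptimal, and tests with sublinear sample size are known [1]. Marx and Vreeken [12] observed experimentally that the data-dependent threshold of factorized NML helps in small samples. To our knowledge, no earlier result bounds all penalties for Bayesian networks or finds the threshold of exact NML.

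## §2 Criteria, Networks, and Exponents

Throughout, all variables are binary, $\log$ has base two, and $\ln$ is the natural logarithm. The letters $c$ and $K$ denote positive constants that may change from line to line.

### 2.1 Fixed-Penalty Criteria

A *fixed-penalty criterion* selects a model that maximizes
$$\ln p(x^n;\hat\theta_{\mathcal M}(x^n))-\mathrm{pen}(\mathcal M,n).$$
The function pen is arbitrary. It may be tuned to the candidates and the prior, but it may not depend on the data. The penalties of BIC, FIA and NML [14] are, respectively,
$$\frac{d_{\mathcal M}}2\ln n,\qquad \frac{d_{\mathcal M}}2\ln\frac n{2\pi}+\ln\mathrm{FII}(\mathcal M),\qquad \ln C_n^{\mathcal M}.$$
Here $d_{\mathcal M}$ is the number of parameters, $\mathrm{FII}(\mathcal M)=\int\sqrt{\det I(\theta)}\,d\theta$, and $C_n^{\mathcal M}=\sum_{x^n}p(x^n;\hat\theta_{\mathcal M}(x^n))$.

For $\mathcal M_0\subset\mathcal M_1$, let $\Lambda\ge0$ be the difference of the maximized log-likelihoods, and let $T=\mathrm{pen}(\mathcal M_1,n)-\mathrm{pen}(\mathcal M_0,n)$. Selecting $\mathcal M_0$ requires $\Lambda\le T$, and selecting $\mathcal M_1$ requires $\Lambda\ge T$. Our lower bounds for arbitrary penalties use only this fact, so they persist when more candidates are added.

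Let $C_N$ be the NML normalizer of the Bernoulli model, with $C_0=1$. *Factorized NML* (fNML) [15] charges $\ln C_N$ for each node and each configuration of its parents that occurs $N$ times. This penalty depends on the data.

### 2.2 The Networks and the Prior

Our networks have roots $X_1,\dots,X_k,Z$ and, for each $1\le j\le k$, a number $m_j\ge0$ of leaves at *level* $j$. A leaf at level $j$ has parents $X_1,\dots,X_j$ in $\mathcal M_0$, and the additional parent $Z$ in $\mathcal M_1$. The larger network has $d=k+1+\sum_jm_j2^{j+1}$ parameters.

The parameters of the true network are drawn independently. Each $\theta_i=P(X_i=1)$ has law $\mathrm{Beta}(\gamma,\gamma)$, for a fixed $\gamma>0$. The parameter $\zeta=P(Z=1)$ and all leaf parameters have law $\mathrm{Beta}(\frac12,\frac12)$. The main case is $\gamma=\frac12$, which gives the Krichevsky–Trofimov prior.

Let $P_0$ and $P_1$ be the joint laws of the parameters and $n$ i.i.d. rows of data under the two networks. The *accuracy* of a rule is
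$$\tfrac12P_0(\text{select }\mathcal M_0)+\tfrac12P_1(\text{select }\mathcal M_1).$$
The Bayes factor with the true prior maximizes the accuracy. A rule is *consistent* along a sequence of problems if its accuracy tends to one.

### 2.3 Three Exponents

For $0\le\beta\le2$ and $\theta\sim\mathrm{Beta}(\gamma,\gamma)$, put
$$f(\beta,\theta)=\log\big(\theta^\beta+(1-\theta)^\beta\big),\qquad\psi(\beta)=\mathbb Ef(\beta,\theta),\qquad v(\alpha)=\min_{0\le\beta\le2}\{\alpha\beta+\psi(\beta)\}.$$
We have $|\partial_\beta f|\le|\log\theta|+|\log(1-\theta)|$, which has finite moments of all orders. Hence $\psi$ is continuously differentiable, and sample means of $f$ converge to $\psi$ uniformly in $\beta$. The function $\psi$ is strictly convex and decreasing, with $\psi(0)=1$ and $\psi(1)=0$. Define
$$\alpha_{\rm BF}=-\frac{\psi(2)}2,\qquad\alpha_{\rm pen}=-\psi'(1),\qquad\alpha_{\rm NML}=\min_{0\le\beta\le1}\frac{1+\psi(\beta)}{2-\beta}.$$
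Note that $\alpha_{\rm pen}$ is the mean entropy of $X_i$ in bits. It tends to one as $\gamma\to\infty$.

**Lemma 2.1**

a) If $\alpha>\alpha_{\rm BF}$, then $v(\alpha)>0$. If $\alpha>\alpha_{\rm pen}$, then $v(\alpha)<\alpha$.

b) For $\alpha<1$, the difference $v(\alpha)-(2\alpha-1)$ has the sign of $\alpha_{\rm NML}-\alpha$.

c) We have $0<2\alpha_{\rm BF}<\alpha_{\rm pen}<\alpha_{\rm NML}<1$ and $\alpha_{\rm NML}>\frac12$.

**Proof** The $\ell_\beta$ norm decreases in $\beta$, so $-\psi(\beta)/\beta\le\alpha_{\rm BF}$ on $(0,2]$. This gives the first claim of (a). For the second, $\alpha\beta+\psi(\beta)$ has value $\alpha$ and positive slope at $\beta=1$.

The difference in (b) is the minimum over $[0,2]$ of $1+\psi(\beta)-(2-\beta)\alpha$. This expression is positive on $[1,2]$, since $\psi(\beta)\ge1-\beta$ there, strictly if $\beta>1$. Its minimum over $[0,1]$ has the stated sign.

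For (c), strict convexity gives $-\psi(2)<\alpha_{\rm pen}<1$. It also gives $0<\psi(\beta)<1-\beta$ on $(0,1)$, whence $\frac12<\alpha_{\rm NML}<1$. Finally, $v(\alpha_{\rm pen})=\alpha_{\rm pen}>2\alpha_{\rm pen}-1$, so (b) yields $\alpha_{\rm pen}<\alpha_{\rm NML}$. ■

For $\gamma=\frac12$, we can write $\theta=\sin^2\phi$ with $\phi$ uniform on $[0,\pi/2]$. Standard integrals give $\alpha_{\rm BF}=\log(4-2\sqrt2)$, $\alpha_{\rm pen}=2-\log e$, and
$$\psi(\tfrac12)=\frac{2G}{\pi\ln2}-\frac12,\qquad\psi'(\tfrac12)=\frac\pi{4\ln2}-2,$$
where $G$ is Catalan's constant. Taking $\beta=\frac12$ for an upper bound, and the tangent of $\psi$ at $\frac12$ for a lower bound, we get $0.887<\alpha_{\rm NML}<0.895$.

## §3 The Size of the Likelihood Ratio

In this section we express the size of $\Lambda$ in terms of the root parameters. We will see that, in small samples, these parameters move $\Lambda$ much more than the identity of the true network does.

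### 3.1 A Single Cell

A *cell* is a leaf together with a configuration of its parents in $\mathcal M_0$. Let $a$ and $b$ count the rows having that configuration with $Z=0$ and $Z=1$, respectively. The cell is *split* if $a,b\ge1$.

In a split cell, let $\hat p_0$, $\hat p_1$ and $\hat p$ be the frequencies of ones at the leaf in the two groups and in their union. With $h$ the binary entropy in nats, put
$$g=(a+b)h(\hat p)-a\,h(\hat p_0)-b\,h(\hat p_1),\qquad\kappa=\kappa(a,b)=\ln\frac{C_aC_b}{C_{a+b}}.$$
In other cells put $g=\kappa=0$. Then $\Lambda=\sum g$ over the cells, and fNML selects $\mathcal M_1$ or $\mathcal M_0$ according to the sign of $\sum(g-\kappa)$. Given the root parameters and the root columns, the variables $g$ are independent. The law of each depends only on $(a,b)$ and the true network.

It is known that $C_N=\sum_{i=0}^NN!/((N-i)!\,N^i)\sim\sqrt{\pi N/2}$; see [17]. With $\varphi(u)=(1+u)e^{-u}$, the sum equals $N\int_0^\infty\varphi^N du$. Since $N\varphi^N=-(1+1/u)(\varphi^N)'$, integration by parts gives
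$$C_N=1+\int_0^\infty\frac{1-\varphi(u)^N}{u^2}\,du.\tag{1}$$
Thus $C_N$ extends to an increasing concave function of real $N\ge0$. In particular it is log-concave (cf. [12]). It follows that $\kappa$ is nondecreasing in each argument and $0\le\kappa\le\ln C_{\min(a,b)}$.

**Lemma 3.1** Fix $a,b\ge1$ and let $w=ab/(a+b)$. There are absolute constants $\delta,K>0$ such that:

a) $\frac14\le\mathbb E_0g\le\min(1,\kappa-\delta)$ and $\mathbb E_0g^2\le K$.

b) $P_1(g\le\varepsilon w)\le K\big(\varepsilon^{1/4}+1/(\varepsilon w)\big)$ for $0<\varepsilon\le1$.

c) There is a statistic $\xi\le g-\kappa$ of the cell with $\mathbb E_1\xi\ge\delta$ and $\mathbb E_1\xi^2\le K$.

**Proof** Assume $a\le b$ and put $\Delta=\hat p_0-\hat p_1$. Pinsker's inequality gives $g\ge2w\Delta^2$. A variable $\eta\sim\mathrm{Beta}(\frac12,\frac12)$ has $\operatorname{Var}\eta=\mathbb E\,\eta(1-\eta)=\frac18$. Therefore
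$$\mathbb E_0[2w\Delta^2]=\tfrac14,\qquad\mathbb E_1[2w\Delta^2]=\tfrac14+\tfrac w2.\tag{2}$$
We will use the following values, rounded to three decimals.

| $(a,b)$ | 1,1 | 1,2 | 1,3 | 1,4 | 1,5 | 1,6 | 1,7 | 2,2 | 2,3 | 3,3 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\kappa$ | .470 | .549 | .585 | .606 | .621 | .631 | .638 | .664 | .721 | .793 |
| $\frac14+\frac w2$ | .500 | .583 | .625 | .650 | .667 | .679 | .688 | .750 | .850 | 1.000 |

*Part (a).* The lower bound follows from (2). Let $\eta$ be the parameter of the cell. For a group of $N$ rows, let $R_N$ be $N$ times the Kullback–Leibler divergence of its empirical distribution from $\mathrm{Bernoulli}(\eta)$. For the two groups and their union we have $g=R_a+R_b-R_{a+b}$. The Chernoff bound $P_0(R_N>t)\le2e^{-t}$ therefore bounds $\mathbb E_0g^2$.

Given $i$ ones among the $N$ rows, $\eta$ has law $\mathrm{Beta}(i+\frac12,N-i+\frac12)$. With $\Psi$ the digamma function and $i'=N-i$,
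$$\mathbb E_0[R_N\mid i]=N\big(\Psi(N+1)-\ln N\big)-i\big(\Psi(i+\tfrac12)-\ln i\big)-i'\big(\Psi(i'+\tfrac12)-\ln i'\big),$$
where a term with a zero count vanishes. We use the standard bounds
$$\tfrac1{2N}-\tfrac1{12N^2}<\Psi(N+1)-\ln N<\tfrac1{2N},\qquad0<\Psi(i+\tfrac12)-\ln i<\tfrac1{24i^2}.$$
They give $\mathbb E_0R_N<\frac12$ for all $N$, and $\mathbb E_0R_N>\frac7{18}$ for $N\ge3$. Also $\mathbb E_0R_1=2\ln2-1<\frac7{18}$. There are three cases:

- If $a=b=1$, then $\mathbb E_0g=\frac12\ln2<0.35$, while $\kappa>0.46$.
- If $a=1<b$, then $\mathbb E_0g<\frac12$, while $\kappa\ge\kappa(1,2)>0.54$.
- If $a\ge2$, then $\mathbb E_0g<\frac{11}{18}<0.62$, while $\kappa\ge\kappa(2,2)>0.66$.

*Part (b).* Let $\eta_0,\eta_1$ be the two independent parameters. If $g\le\varepsilon w$, then $|\Delta|\le\sqrt\varepsilon$. So either $|\eta_0-\eta_1|\le2\sqrt\varepsilon$ or $|\Delta-(\eta_0-\eta_1)|\ge\sqrt\varepsilon$. The first event has probability $O(\varepsilon^{1/4})$, because the prior gives mass $O(\sqrt\ell)$ to any interval of length $\ell$. The second has probability at most $1/(4\varepsilon w)$ by Chebyshev's inequality.

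*Part (c).* We have $\kappa\le\ln C_a\le\ln(a+1)\le\ln(2w+1)$, and (b) gives $P_1(g\le\sqrt w)=O(w^{-1/8})$. Hence the first two moments of $\xi=\min(g-\kappa,1)$ tend to one as $w\to\infty$. We use this $\xi$ when $w$ exceeds a large constant $w_0$.

For $w\le w_0$ we use the bounded statistic $\xi=2w\Delta^2-\kappa$. By (2), we must bound $\frac14+\frac w2-\kappa$ away from zero. The table does this for ten pairs. For all other pairs we show that $\frac14+\frac w2$ exceeds $\ln C_a$ by a fixed margin:

- If $a=1$ and $b\ge8$, then $\frac14+\frac w2\ge\frac{25}{36}>\ln2$.
- If $a=2$ and $b\ge4$, then $\frac14+\frac w2\ge\frac{11}{12}>\ln\frac52$.
- If $a=3$ and $b\ge4$, then $\frac14+\frac w2\ge\frac{31}{28}>\ln\frac{26}9$.
- If $a\ge4$, then $\frac14+\frac w2\ge\frac{a+1}4>\ln C_a+0.08$. Indeed $\ln C_4<1.17$, and the later increments of $\ln C_a$ are at most $\ln\frac54<\frac14$. ■

### 3.2 Summing over Cells

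For $x\in\{0,1\}^j$, let $p_x=\prod_{i\le j}\theta_i^{x_i}(1-\theta_i)^{1-x_i}$ and $\lambda_x=np_x$. Put
$$V_j=\sum_x\min(\lambda_x^2,1),\qquad U_j=\sum_x\min(\lambda_x^2,\lambda_x).$$
Then $V_j\le U_j$. Both depend only on $n$ and the $\theta_i$, so they have the same law under $P_0$ and $P_1$.

**Lemma 3.2** Along any sequence of problems with $n\ge2$, the following hold.

a) $\Lambda=O_P(\sum_jm_jV_j)$ under $P_0$, and $\Lambda=O_P(\sum_jm_jU_j)$ under $P_1$.

b) Suppose that $V_j\to\infty$ in probability for some choice of levels $j$ with $m_j\ge1$. Then $m_jV_j=O_P(\Lambda)$ under both laws, and fNML is consistent.

**Proof** We condition on the root parameters. Let $N\sim\mathrm{Bin}(n,p_x)$ count the rows with configuration $x$. Under $P_0$, Lemma 3.1(a) gives $\mathbb E g\le P(N\ge2)\le\min(\lambda_x^2,1)$. Under either law $g\le N\mathbf 1\{N\ge2\}$, and the right side has mean at most $\min(\lambda_x^2,\lambda_x)$. Markov's inequality proves (a).

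For (b), note that $P(N\ge2)\ge\min(\lambda_x^2,1)/(4e)$. For $\lambda_x\le1$ this follows from the term $P(N=2)$, and for larger $\lambda_x$ by monotonicity. Given $N\ge2$, the cell is split with probability at least $2\zeta(1-\zeta)$. So the number $s_j$ of split cells of a leaf at level $j$ has mean at least $c\,\zeta(1-\zeta)V_j$.

Multinomial counts are negatively associated [6], and the indicators of being split are increasing functions of disjoint sets of counts. Hence the variance of $s_j$ is at most its mean. The law of $\zeta$ is fixed and has no atoms at $0$ or $1$, so Chebyshev's inequality gives $V_j=O_P(s_j)$. The total number $s\ge m_js_j$ of split cells therefore tends to infinity in probability.

Now condition also on the root columns. By Lemma 3.1 and Chebyshev's inequality, the following hold with probability $1-O(1/s)$. Under $P_0$, we have $\Lambda\ge s/8$ and $\sum(g-\kappa)<0$. Under $P_1$, we have $\Lambda\ge\sum(g-\kappa)\ge\sum\xi\ge\delta s/2$. ■

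### 3.3 Fluctuations

Define
$$F_j(\beta)=\log\sum_x\lambda_x^\beta=\beta\log n+j\psi(\beta)+S_j(\beta),\qquad S_j(\beta)=\sum_{i\le j}\big(f(\beta,\theta_i)-\psi(\beta)\big).$$
Comparing the sums term by term gives
$$\log V_j\le\min_{0\le\beta\le2}F_j(\beta),\qquad\log U_j\le\min_{1\le\beta\le2}F_j(\beta).\tag{3}$$
We next show that the first bound is nearly tight. The method is exponential tilting in a random environment. A similar Gaussian correction appears in the work of Dembo and Kontoyiannis [3].

**Lemma 3.3** Let $j\to\infty$ and $\alpha_j=(\log n)/j\to\alpha$. Let $\beta^*$ minimize $\alpha\beta+\psi(\beta)$ on $[0,2]$. Then
$$\log V_j=j\,v(\alpha_j)+S_j(\beta^*)+o_P(\sqrt j).$$
If $\beta^*>1$, the same expansion holds for $\log U_j$.

**Proof** Let $\hat\beta$ minimize $F_j$ on $[0,2]$. Given the $\theta_i$, draw $x$ with probability proportional to $\lambda_x^{\hat\beta}$, and put $L=\log\lambda_x$. Then $L$ has mean $\mu=F_j'(\hat\beta)$, and
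$$V_j=2^{F_j(\hat\beta)}\,\mathbb E\big[\min(2^{2L},1)\,2^{-\hat\beta L}\big].\tag{4}$$

The coordinates of $x$ are independent, so $L-\log n$ is a sum of $j$ independent two-valued terms. Put $D_i=|\log(\theta_i/(1-\theta_i))|$. Whatever the value of $\hat\beta$, the $i$th term has variance between $D_i^2\,4^{-D_i-1}$ and $D_i^2$, and absolute third central moment at most $D_i^3$.

By the law of large numbers, with probability tending to one the variance of $L$ lies in $[cj,Kj]$ and the third moments sum to at most $Kj$. The Berry–Esseen theorem then bounds the error of the normal approximation by $K/\sqrt j$. So for a large constant $\ell$ and all large $j$, each of the intervals $[\mu-\ell,\mu]$ and $[\mu,\mu+\ell]$ contains $L$ with probability at least $j^{-1/2}$.

If $0<\hat\beta<2$, then $\mu=0$, and the integrand in (4) is at least $4^{-\ell}$ on both intervals. If $\hat\beta=2$, then $\mu\le0$, and the integrand equals one on the first interval. If $\hat\beta=0$, then $\mu\ge0$, and it equals one on the second. Together with (3), this gives
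$$\log V_j=F_j(\hat\beta)+O_P(\log j).$$

Let $\beta_j$ minimize $\alpha_j\beta+\psi(\beta)$ on $[0,2]$. Then
$$j\,v(\alpha_j)+S_j(\hat\beta)\le F_j(\hat\beta)\le j\,v(\alpha_j)+S_j(\beta_j).$$
By uniform convergence and strict convexity, $\hat\beta$ and $\beta_j$ both tend to $\beta^*$ in probability. The Cauchy–Schwarz inequality gives
$$|S_j(\beta)-S_j(\beta^*)|^2\le|\beta-\beta^*|\int_0^2S_j'(u)^2\,du,$$
and the integral has mean $O(j)$. Hence $S_j(\hat\beta)$ and $S_j(\beta_j)$ both equal $S_j(\beta^*)+o_P(\sqrt j)$, which proves the first claim.

If $\beta^*>1$, then $\hat\beta\in[1,2]$ with probability tending to one. In that case $\log V_j\le\log U_j\le F_j(\hat\beta)$ by (3), which proves the second claim. ■

**Lemma 3.4** Let $j\to\infty$, fix $\beta\in(1,2]$, and let $W$ differ from $S_j(\beta)$ by a nonrandom amount. Suppose that
$$\log\Lambda\ge W-o_P(\sqrt j)\ \text{ under }P_0,\qquad\log\Lambda\le W+o_P(\sqrt j)\ \text{ under }P_1.$$
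Then the supremum of the accuracy over all fixed-penalty criteria tends to $\frac12$.

**Proof** Twice the accuracy is at most $P_0(\Lambda\le T)+P_1(\Lambda\ge T)$. For $T\le0$ this is at most $1+P_0(\Lambda=0)=1+o(1)$. For any $\varepsilon>0$, uniformly in $T>0$, it is at most
$$P(W\le\log T+\varepsilon\sqrt j)+P(W\ge\log T-\varepsilon\sqrt j)+o(1)=1+P(|W-\log T|\le\varepsilon\sqrt j)+o(1).$$
Since $\beta>1$, the variable $f(\beta,\theta)$ has positive variance. By the central limit theorem, the last probability is at most $K\varepsilon+o(1)$, uniformly in $T$. Now let $\varepsilon\to0$. Any $T<0$ attains accuracy $\frac12$. ■

## §4 Selecting a Single Edge

In this section $m_k=1$ and all other $m_j$ are zero. The two networks then differ by the single edge from $Z$ to the leaf. Put $q=2^k$, so that $d=2q+k+1$. We let $k\to\infty$ with $n=d^{\alpha+o(1)}=q^{\alpha+o(1)}$ for a fixed $\alpha>0$. By Lemma 3.3,
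$$V_k=q^{v(\alpha)+o_P(1)}.\tag{5}$$

### 4.1 A Lower Bound for Every Penalty

**Theorem 4.1** For the single-edge networks and any $\gamma>0$:

a) If $\alpha<\alpha_{\rm BF}$, the accuracy of every rule tends to $\frac12$. If $\alpha>\alpha_{\rm BF}$, fNML and the Bayes factor are consistent.

b) If $\alpha_{\rm BF}<\alpha<\alpha_{\rm pen}$, every fixed-penalty criterion has accuracy at most $\frac12+o(1)$, uniformly over the penalties.

c) If $\alpha>\alpha_{\rm pen}$, some fixed-penalty criterion is consistent.

**Proof** We start with (a). Let $\alpha<\alpha_{\rm BF}$. Given the $\theta_i$, the expected number of pairs of rows that agree on $X_1,\dots,X_k$ is at most
$$2^{F_k(2)}=q^{2\alpha+\psi(2)+o_P(1)},$$
which tends to zero in probability. When no cell is split, the leaf column has the same conditional law under both networks. So the total variation distance between the two laws of the data tends to zero.

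If $\alpha>\alpha_{\rm BF}$, then $V_k\to\infty$ by (5) and Lemma 2.1(a). Lemma 3.2(b) shows that fNML is consistent, and hence so is the Bayes factor.

In (b), the function $\alpha\beta+\psi(\beta)$ has negative slope at $\beta=1$, so $\beta^*>1$. Lemma 3.2 gives $\log\Lambda\ge\log V_k-O_P(1)$ under $P_0$ and $\log\Lambda\le\log U_k+O_P(1)$ under $P_1$. By Lemma 3.3, the hypotheses of Lemma 3.4 hold with $W=k\,v(\alpha_k)+S_k(\beta^*)$.

For (c), we claim that
$$P_1\big(\Lambda\ge n/(16k^2)\big)\to1\qquad\text{if }\alpha>\alpha_{\rm pen}.\tag{6}$$
Fix $0<\varepsilon<\alpha-\alpha_{\rm pen}$, and call $x$ *heavy* if $\lambda_x\ge q^\varepsilon$. For the configuration $x$ of a random row, $-\log p_x$ is a sum of $k$ i.i.d. terms with mean $\alpha_{\rm pen}$. So the total mass $\sum p_x$ of the heavy configurations tends to one in probability.

With probability tending to one, $\min(\zeta,1-\zeta)\ge1/k$. By the Chernoff bound and a union bound, all heavy cells then have $a,b\ge\lambda_x/(2k)$ with probability tending to one. In that event each heavy cell has $w\ge\lambda_x/(4k)$. If the heavy mass is at least $\frac12$, these values of $w$ sum to at least $n/(8k)$.

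By Lemma 3.1(b), each heavy cell has $g\le w/k$ with conditional probability $o(1)$, uniformly. By Markov's inequality, such cells carry at most half of the sum of the $w$, with probability tending to one. The remaining heavy cells give (6).

Under $P_0$, Lemma 3.2(a) and (5) give $\Lambda\le q^{v(\alpha)+o_P(1)}$, and $v(\alpha)<\alpha$ by Lemma 2.1(a). Thus $T=q^{(\alpha+v(\alpha))/2}$ is consistent. ■

### 4.2 Exact NML, FIA, and BIC

We now show that the exact NML penalty improves on FIA but falls short of the best penalty.

**Theorem 4.2** For the single-edge networks and any $\gamma>0$:

a) If $\alpha_{\rm BF}<\alpha<\alpha_{\rm NML}$, NML selects $\mathcal M_1$ with probability tending to one, under $P_0$ as well as under $P_1$.

b) If $\alpha_{\rm NML}<\alpha<1$, NML is consistent.

c) If $\alpha<1$ and $k$ is large, FIA selects $\mathcal M_1$ and BIC selects $\mathcal M_0$ for all data. If $\alpha>1$, then NML, FIA and BIC are all consistent.

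**Proof** Let $j\in\{k,k+1\}$ and $Q=2^j$. Consider data $y$ on $j$ independent roots, with configuration counts $N_x$ and maximized likelihood $\hat P(y)$. Put
$$\Gamma_j=\sum_y\hat P(y)\prod_xC_{N_x}2^{-N_x}.$$
Summing over the leaf column gives $C_n^{\mathcal M_0}=C_n2^n\Gamma_k$ and $C_n^{\mathcal M_1}=2^n\Gamma_{k+1}$. Hence
$$T_{\rm NML}=\ln\Gamma_{k+1}-\ln\Gamma_k+O(k).\tag{7}$$
Since $\hat P(y)\ge Q^{-n}$, the sum $\Gamma_j$ is at least the mean of the product when $y$ is uniform. We discuss two cases.

*Case I: $\alpha<1$.* We have $C_N2^{-N}\ge(5/8)^{N(N-1)/2}$. Equality holds for $N\le2$. Each further step multiplies the left side by at least $\frac12$ and the right side by at most $\frac{25}{64}$. For uniform $y$, the mean of $\sum_xN_x(N_x-1)/2$ is at most $n^2/(2Q)$. Jensen's inequality therefore gives
$$\ln\Gamma_j\ge-\tfrac12\ln\tfrac85\cdot\frac{n^2}Q.\tag{8}$$

For an upper bound, let $\rho(\lambda)$ be the mean of $C_N2^{-N}$ for $N\sim\mathrm{Poisson}(\lambda)$. Then $\rho(\lambda)=e^{-\lambda/2}\,\mathbb EC_{N'}$ with $N'\sim\mathrm{Poisson}(\lambda/2)$. The sequence $C_N$ is concave by (1), so $\mathbb EC_{N'}$ is concave in $\lambda$. Hence $\rho$ is log-concave. From $C_0=1$, $C_1=2$ and $C_2=\frac52$ we get $\ln\rho(\lambda)=-\frac3{16}\lambda^2+O(\lambda^3)$ as $\lambda\to0$.

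The maximum likelihood parameter takes at most $(n+1)^j$ values, and $\hat P(y)$ is at most the sum of the likelihoods at these values. Under each of them, the counts are distributed as independent Poisson variables conditioned on having sum $n$. The conditioning event has probability at least $1/(e\sqrt n)$. By log-concavity, $\Gamma_j\le(n+1)^je\sqrt n\,\rho(n/Q)^Q$. Since $n/Q\to0$,
$$\ln\Gamma_j\le-\big(\tfrac3{16}-o(1)\big)\frac{n^2}Q+O(k^2).\tag{9}$$

Because $\frac3{16}-\frac14\ln\frac85>0.06$, equations (7)–(9) give, for large $k$,
$$0.06\,\frac{n^2}q-O(k^2)\le T_{\rm NML}\le\frac{n^2}{4q}+O(k^2).\tag{10}$$

In (a), Lemma 2.1 gives $v(\alpha)>\max(0,2\alpha-1)$. By Lemma 3.2(b) and (5), $\Lambda\ge q^{v(\alpha)-o_P(1)}$ under both laws. This exceeds the upper bound in (10) with probability tending to one.

In (b), we have $\alpha>\frac12$, so $T_{\rm NML}=q^{2\alpha-1+o(1)}$. Moreover $v(\alpha)<2\alpha-1<\alpha$ and $\alpha>\alpha_{\rm pen}$. Consistency follows from Lemma 3.2(a), (5) and (6).

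*Case II: $\alpha>1$.* Log-concavity gives $\prod_xC_{N_x}\le(C_{n/Q})^Q$, and $\sum_y\hat P(y)=(C_n)^j$. Conversely, for uniform $y$, all counts are at least $n/(2Q)$ with probability tending to one. Since $C_N$ is of order $\sqrt N$, we obtain $\ln(2^n\Gamma_j)=\frac Q2\ln\frac nQ+O(Q)$. Thus
$$T_{\rm NML}=\frac q2\ln\frac nq+O(q).$$

It remains to treat FIA and BIC, for any $\alpha>0$. Take a leaf with $j$ root parents and parameters $\eta_x$. The Fisher information is diagonal, with entries $1/(\theta_i(1-\theta_i))$ and $p_x/(\eta_x(1-\eta_x))$ (cf. [10]). Since $\prod_xp_x=\prod_i(\theta_i(1-\theta_i))^{Q/2}$, its integral is
$$\pi^Q\,\mathrm B\big(\tfrac Q4+\tfrac12,\tfrac Q4+\tfrac12\big)^j=\exp\big(-\tfrac Q2\ln Q+O(Q)\big),$$
where $\mathrm B$ is the beta function. The isolated root $Z$ of $\mathcal M_0$ contributes a factor $\pi$. Hence
$$T_{\rm FIA}=\frac q2\ln\frac nq+O(q),\qquad T_{\rm BIC}=\frac q2\ln n.$$

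If $\alpha<1$, then eventually $T_{\rm FIA}<0\le\Lambda\le n\ln2<T_{\rm BIC}$. If $\alpha>1$, all three thresholds are of order $kq$. Under $P_0$ we have $\Lambda=O_P(V_k)=O_P(q)$, and under $P_1$ we have (6). So all three criteria are consistent. ■

## §5 Beyond a Polynomial Gap

With a single edge, the sample sizes needed by the Bayes factor and by the best penalty are polynomially related. We now place leaves at all levels. At each sample size, $\Lambda$ is then dominated by levels whose cells are sparsely occupied, and their fluctuations hide the evidence from the other levels.

**Theorem 5.1** Let $\gamma>0$ and $0<\alpha<\alpha_{\rm pen}$. There is $A>1$ such that the networks with $m_j=\lceil A^j\rceil$ have the following property. For every $\varepsilon>0$ there is $n_0$, independent of $k$, such that whenever $n_0\le n\le d^\alpha$:

a) fNML and the Bayes factor have accuracy at least $1-\varepsilon$;

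b) every fixed-penalty criterion has accuracy at most $\frac12+\varepsilon$.

For $\gamma=\frac12$, any $\alpha<2-\log e$ is allowed. Any given $\alpha<1$ is allowed if $\gamma$ is large enough.

**Proof** For $\beta\in(1,2)$, put $\tau=-\psi'(\beta)$ and $A=2^{-\psi(\beta)}>1$. As $\beta\downarrow1$, we have $\tau\to\alpha_{\rm pen}$ and $\psi(\beta)\to0$. Fix $\beta$ so close to one that
$$\tau>\alpha_{\rm BF}\qquad\text{and}\qquad\alpha\,(1-\psi(\beta))<\tau.$$

It suffices to show that the accuracies in (a) tend to one, and the supremum in (b) to $\frac12$, along every sequence with $n\to\infty$ and $n\le d^\alpha$. Along such a sequence $k\to\infty$. Put $t=\log n$ and $J=\lfloor t/\tau\rfloor$, so that $J\to\infty$. Since $\log d=k(1-\psi(\beta))+O(1)$, we have $J\le k$ eventually. Let
$$W=\beta t+S_J(\beta).$$

*The lower bound under $P_0$.* The function $\tau u+\psi(u)$ is minimized at $u=\beta$. Also $t/J=\tau+O(1/J)$, and $v$ is Lipschitz. Hence $J\,v(t/J)=\beta t+J\psi(\beta)+O(1)$. Since $\log m_J=-J\psi(\beta)+O(1)$, Lemma 3.3 gives
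$$\log(m_JV_J)=W+o_P(\sqrt J).$$
Moreover $V_J\to\infty$ in probability, because $v(\tau)>0$. Lemma 3.2(b) now proves (a), and it shows that $\log\Lambda\ge W-o_P(\sqrt J)$ under $P_0$.

*The upper bound under $P_1$.* By (3), for every level $j$ and every $u\in[1,2]$,
$$\log(m_jU_j)\le1+ut+j\big(\psi(u)-\psi(\beta)\big)+S_j(u).\tag{11}$$
Fix $0<r<1$. We split the levels into those near $J$ and the rest.

For $|j-J|\le rJ$, take $u=\beta$. The right side of (11) becomes $1+W+S_j(\beta)-S_J(\beta)$. By Kolmogorov's maximal inequality, with probability at least $1-K\sqrt r$ all these differences $S_j(\beta)-S_J(\beta)$ are at most $r^{1/4}\sqrt J$. Here $K$ does not depend on $r$. In that event these levels contribute at most
$$6J\cdot2^{W+r^{1/4}\sqrt J}\tag{12}$$
to $\sum_jm_jU_j$.

For the other levels, choose $\sigma>0$ so small that $\beta\pm\sigma\in[1,2]$ and
$$\psi(\beta+\sigma)-\psi(\beta)\le-\frac{\sigma\tau}{1+r/2},\qquad\psi(\beta-\sigma)-\psi(\beta)\le\frac{\sigma\tau}{1-r/2}.$$
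Take $u=\beta+\sigma$ for $j>(1+r)J$, and $u=\beta-\sigma$ for $j<(1-r)J$. Since $\tau J\le t<\tau(J+1)$, in both cases the right side of (11) is at most
$$\beta t-c\max(j,J)+O(1)+S_j(u),$$
where $c>0$ depends on $r$.

By the strong law of large numbers, with probability tending to one we have $|S_j(\beta\pm\sigma)|\le\frac c2\max(j,J)$ for all $j$. These levels then contribute at most $2^{\beta t-cJ/3}$ for large $J$. This is $o_P(2^W)$, because $S_J(\beta)=O_P(\sqrt J)$.

Combining this with (12) and letting $r\to0$, we obtain $\log\sum_jm_jU_j\le W+o_P(\sqrt J)$. By Lemma 3.2(a), the same bound holds for $\log\Lambda$ under $P_1$. Lemma 3.4 completes the proof of (b). ■

## §6 Conclusions

We have measured what can be gained by refining FIA. For the single-edge networks under the Krichevsky–Trofimov prior [11], knowing the $o(1)$ term exactly lowers the required sample size from about $d$ to about $d^{0.89}$. No data-independent penalty lowers it below about $d^{0.56}$, whereas the Bayes factor needs about $d^{0.23}$. For the networks of Sec. 5, the Bayes factor needs only a constant number of observations, while every penalty fails up to a power of $d$.

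The obstacle is that the likelihood ratio in small samples depends heavily on how often parent configurations repeat, and a fixed penalty cannot adapt to this. Factorized NML counts the repetitions. The good behavior of the factorized criterion in [19] should therefore not be read as evidence about exact NML.

Our results are asymptotic. They concern specific binary networks, and they make no claim at the threshold exponents themselves. The consistency of fNML uses the $\mathrm{Beta}(\frac12,\frac12)$ prior on the leaves: the inequality $\mathbb E_0g<\kappa(1,1)$ fails if the leaf parameter is fixed at $\frac12$. It would be interesting to find the thresholds for larger alphabets, for the random graphs simulated in [19], and for scores with other Dirichlet priors, such as those studied by Ueno [18].
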